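# Quantum Convex-Body Volume Estimation with $\widetilde O(d^{7/4})$ Membership Queries

Claude

*Autonomous unpublished manuscript*

## Abstract

We show that a quantum computer can estimate the volume of a convex body in $\mathbb R^d$ to relative error $\varepsilon$ with $\widetilde O(\min\{d^{7/4}/\varepsilon,\ d^2+d^{3/2}/\varepsilon\})$ membership queries. The best previous bound was Zhang's $\widetilde O(d^{5/2}+d^{3/2}/\varepsilon)$. At constant accuracy the exponent drops from $5/2$ to $7/4$, while every classical algorithm needs $\widetilde\Omega(d^2)$ queries. The main step is a weak form of rounding that uses only polylogarithmically many samples from the body. It fits a Gaussian inside the body using boundary normals, and uses the samples as a hold-out set to discard constraints that needlessly shorten the Gaussian. The samples come from a velocity-jump process for nonsmooth potentials that converges from a cold start.

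## 1 Introduction

Suppose a convex body $K\subset\mathbb R^d$ is known to lie between two given concentric balls, with radius ratio $R/r\le\mathrm{poly}(d)$, and is otherwise accessible only through membership tests. Dyer, Frieze and Kannan [DFK91] showed that polynomially many tests suffice to approximate its volume. The best classical bound is now $\widetilde O(d^3/\varepsilon^2)$, which combines Gaussian cooling [CV18] with the rounding algorithm of Liu, Peng, Stepin and Tang [LPST26]. The classical lower bound is $\widetilde\Omega(d^2)$ [RV08].

Quantum algorithms were developed in [CCH+23, CH23, CAG26, Zha26]. The fastest is due to Zhang [Zha26], who also proved an $\Omega(d)$ lower bound. Its leading term $d^{5/2}$ is the cost of keeping the body nearly isotropic: $\widetilde O(d)$ quantum samples are carried through $\widetilde O(\sqrt d)$ temperatures, at $\widetilde O(d)$ queries per move. Even one move for each of $d$ samples would cost $d^2$. This suggests a question:

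> *Can a body be rounded well enough for volume estimation without estimating its covariance?*

### 1.1 Main results

We show that it can.

**Theorem 1.1** (Main theorem, informal version of Theorem 6.1). *The volume of $K$ can be estimated to relative error $\varepsilon$, with probability at least $2/3$, using*
$$\widetilde O\Big(\min\Big\{\frac{d^{7/4}}{\varepsilon},\ d^2+\frac{d^{3/2}}{\varepsilon}\Big\}\Big)$$
*quantum membership queries.*

| | Reference | Membership queries |
|---|---|---|
| Classical algorithm | [CV18, LPST26] | $\widetilde O(d^3/\varepsilon^2)$ |
| Classical lower bound | [RV08] | $\widetilde\Omega(d^2)$ |
| Quantum algorithm | [CAG26] | $\widetilde O(d^{7/2}+d^{7/4}/\varepsilon)$ |
| | [Zha26] | $\widetilde O(d^{5/2}+d^{3/2}/\varepsilon)$ |
| | **Theorem 1.1** | $\widetilde O(\min\{d^{7/4}/\varepsilon,\ d^2+d^{3/2}/\varepsilon\})$ |
| Quantum lower bound | [Zha26] | $\Omega(d)$ |

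Up to logarithms, our bound is never worse than that of [Zha26]. It is polynomially better when $\varepsilon\ge d^{-1+\Omega(1)}$. We bound queries only and make no claim about gate count.

Let $g$ be the gauge of $K$, let $\mu$ be the uniform law on $K$, and let $G$ be a standard Gaussian vector. Call $K$ **$X$-rounded** if the origin is interior to $K$ and
$$\mathbb E\,g(G)\le1,\qquad \mathbb E_\mu|x|^2\le X .$$
The volume of such a body costs $\widetilde O(d\sqrt X/\varepsilon)$ queries (Proposition 6.2). Most of the work goes into the following result.

**Theorem 1.2** (Rounding). *With probability at least $9/10$, $\widetilde O(d^{7/4})$ quantum queries suffice to find affine coordinates in which $K$ is $\widetilde O(d^{3/2})$-rounded. With $\widetilde O(d^2)$ queries one can make it $\widetilde O(d)$-rounded.*

### 1.2 Technical overview

**Sampling.** A gradient of $g$ costs $\widetilde O(1)$ quantum queries. With gradients, we sample a Gaussian of width $\sigma\ge1$ conditioned on $K$ in $\widetilde O(d\sigma)$ queries. Taking $\sigma\approx d^{3/4}$, we can afford polylogarithmically many samples.

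**Fitting a Gaussian.** To reduce $X$, we enlarge the Gaussian and then shrink it until it fits again. The shrinking adds estimated Hessians of the smoothed gauge to the precision matrix. Some of it is unnecessary: a constraint may bind at Gaussian points but not at typical points of $K$, and then it shortens a direction in which $K$ is long.

**The hold-out run.** We recompute the same Hessians after translating by about $d^{-1/2}$ times a sum of fresh samples. Integration by parts shows that the new Hessians have little mass in long directions. The translation is small, so they still dominate the old ones outside an exceptional subspace. Each repetition reduces the exceptional dimension from $k$ to $k^{4/3}d^{-1/3}/4$, and it vanishes after $O(\log\log d)$ repetitions.

**Asymmetry.** In a nonsymmetric body the translation may activate constraints that are very slack at the centroid, which spoils the integration by parts. We add a second translation, drawn from a Gibbs law that steers away from such constraints. Its temperature is high enough that it depends only weakly on the first translation.

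### 1.3 Related work

We use two quantum subroutines: Jordan's gradient algorithm [Jor05], in the form developed for convex functions in [AGGW20, CCLW20], and mean estimation [Mon15]. The annealing path is Gaussian cooling [CV18].

Our sampler is a variant of the bouncy particle sampler [BVD18]. Pairing the velocity with a Brenier map to prove entropy decay is an idea of Lu [Lu26]; see also [MW26, MSWW26], and [LL26] for the bouncy particle sampler. Kinetic dynamics were used for rounding in [LPST26]. Both that paper and [JLLV26] round by estimating covariances.

The geometric input is the Gaussian comparison theorem of Eldan–Lehec [EL14] and Bizeul–Klartag [BK25]. We update the center by an online Newton step [HAK07]. The hold-out run and the Gibbs translation are inspired by adaptive data analysis [DFH+15] and the exponential mechanism [MT07].

**Roadmap.** Section 2 collects tools and Section 3 gives the sampler. Sections 4 and 5 prove Theorem 1.2. Section 6 proves the main theorem.

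## 2 Preliminaries

**Notation.** Write $|x|_A^2=x^\top Ax$ and $\operatorname{sym}A=(A+A^\top)/2$. A law $\nu$ has mean $m_\nu$ and covariance $\Sigma_\nu$. For $u$ in the polar body $K^\circ$, the slack $s_u(x)=1-\langle u,x\rangle$ is nonnegative on $K$. The gauge centered at an interior point $c$ is
$$g_c(v)=\max_{u\in K^\circ}\langle u,v\rangle/s_u(c),$$
and $g=g_0$. Gradients of $g$ lie in $K^\circ$, and $g(x)=\langle\nabla g(x),x\rangle$.

The letter $C$ denotes constants and $L$ denotes factors $\log^{O(1)}d$. Both may change from line to line. *Negligible* means at most $d^{-C}$ for $C$ as large as needed, and *w.h.p.* means outside an event of negligible probability. All bodies below have polynomial aspect ratio, so such events contribute negligibly to our expectations, and we omit these terms.

### 2.1 Gaussian and log-concave vectors

For convex $\varphi$, the mean of $\varphi(N(0,A))$ increases with $A$. A gauge of a centered Gaussian is w.h.p. at most $L$ times its mean. Every $u\in K^\circ$ satisfies $|u|\le\sqrt{2\pi}\,\mathbb Eg(G)$.

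Let $\xi\sim N(0,B)$ and $u=\nabla g(z+\xi)$. Then $H=\mathbb E\,u(B^{-1}\xi)^\top$ is the Hessian in $z$ of $\mathbb Eg(z+\xi)$, so $H\succeq0$. If $\xi'\sim N(0,A)$ is an independent summand of $\xi$, then $\mathbb E\langle u,\xi'\rangle=\operatorname{tr}HA$.

**Fact 2.1** ([BK25, Theorem 1.5 and Proposition 2.3]). *Let $Y$ be isotropic and log-concave in $\mathbb R^d$, with $d$ large.*

1. *For every gauge $\|\cdot\|$, not necessarily even, $\mathbb E\|Y\|$ and $\mathbb E\|G\|$ agree within a factor $C\log d$.*
2. *For $s=C\log^2d$, we have $\mathbb E\operatorname{Cov}(Y\mid Y+\sqrt s\,G)\succeq I/4$.*

Let $\nu$ be log-concave on $K$, with mean $m$. Since $g_m(Y-m)\le1$ for $Y\sim\nu$, part 1 gives
$$\mathbb E\,g_m(\Sigma_\nu^{1/2}G)\le L. \tag{1}$$
Fix a large enough $M=\log^{O(1)}d$, and let $\bar Y$ be the average of $M$ independent samples. Part 1 and Borell's lemma give, w.h.p.,
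$$g_m(\pm(Y-m))\le L,\qquad g_m(\pm(\bar Y-m))\le\tfrac12 . \tag{2}$$
In particular, $s_u(\bar Y)\ge s_u(m)/2$ for all $u\in K^\circ$ simultaneously.

**Lemma 2.2** (Approximate score). *Let $\nu$ be a Gaussian conditioned on $K$, with polynomially conditioned covariance. Let $Z=\sum_{i\le M}(Y_i-Y_i')$, with all $Y_i,Y_i'\sim\nu$ independent. There is a random vector $\mathsf p$, jointly distributed with $Z$, with two properties.*

1. *For smooth vector fields $\psi$ with polynomially bounded derivative, $\mathbb E\operatorname{div}\psi(Z)=\mathbb E\langle\psi(Z),\mathsf p\rangle$ up to a negligible error.*
2. *For every gauge and every matrix $A$, $\mathbb E\|A\mathsf p\|\le L\,\mathbb E\|A\Sigma_\nu^{-1/2}G\|$.*

*Proof.* Assume $\Sigma_\nu=I$. Given $Y_i+\sqrt s\,G_i$, the law of $Y_i$ is $(1/s)$-strongly log-concave. Call its mean $a_i$. By [Fat19, Corollary 2.4], this law has a Stein kernel $0\preceq\tau_i\preceq sI$. That is, conditionally, $\mathbb E\,\varphi(Y_i)(Y_i-a_i)=\mathbb E\,\tau_i\nabla\varphi(Y_i)$ for smooth $\varphi$. Fact 2.1 gives $\mathbb E\tau_i\succeq I/4$.

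Put $\Pi_0=I$, $\Pi_i=(I-\tau_i/s)\Pi_{i-1}$, and $\mathsf p=s^{-1}\sum_i\Pi_{i-1}^\top(Y_i-a_i)$. The Stein identities telescope to
$$\mathbb E\,\varphi(Z)\mathsf p=\mathbb E(I-\Pi_M)^\top\nabla\varphi(Z).$$
Moreover $\mathbb E\|\Pi_M\|_F^2\le d(1-1/(4s))^M$ is negligible. This proves 1. Conditionally, $Y_i-a_i$ is dominated by $\sqrt s\,G$ in the convex order [Har04]. Each $\Pi_{i-1}$ is a contraction independent of the $i$-th pair, which gives 2. ∎

### 2.2 Oracle and computational model

As in [Zha26], the oracle maps $|x,b\rangle$ to $|x,b\oplus\mathbf 1_K(x)\rangle$ for dyadic $x$. Binary search evaluates a gauge to error $\eta$ with $O(\log(d/\eta))$ queries.

**Fact 2.3** ([AGGW20, Lemmas 10, 11, 17 and Corollary 15]). *Let $f$ be convex and polynomially Lipschitz. Let $\zeta$ be uniform in a cube of inverse-polynomial side. For inverse-polynomial $\eta$, one can compute $\nabla f(x+\zeta)$ to error $\eta$, with failure probability $\eta$, from $\widetilde O(1)$ coherent evaluations of $f$ to inverse-polynomial precision.*

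Gradients at Gaussian points are therefore available with negligible error. In Sections 4 and 5 these errors enter polynomially bounded sums, and we suppress them.

Classical control may use real arithmetic. Queries lie on a finite grid, so a bounded-length run has finitely many transcripts and can be executed as a finite quantum circuit. Every routine is stopped when it reaches its query bound.

## 3 Sampling from nonsmooth potentials

In this section, $L$ and "negligible" refer to $\beta/\eta$ in place of $d$.

**Theorem 3.1.** *Let $\beta\ge n$ and $F=f+\phi+|x|^2/2$ on $\mathbb R^n$. Suppose that $f$ is convex and $\beta$-Lipschitz with $f\ge f(0)=0$. Suppose that $\phi=\mathbb E_\xi\phi_\xi$, where each $\phi_\xi$ is convex and $\beta/\sqrt n$-Lipschitz and vanishes at $0$. With $\varrho=1+f/n$, assume*
$$\phi\ge-n\varrho/2,\qquad|\phi_\xi|\le\beta\varrho,\qquad\mathbb E_\xi\phi_\xi^2\le V\varrho^2 .$$
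*Then $L\beta$ coherent evaluations of $f$ and of sampled $\phi_\xi$ give a point within total variation distance $\eta+C\sqrt{V/\beta}$ of $\pi\propto e^{-F}$.*

### 3.1 The process

Put $F_\xi(x)=(f+\phi_\xi)(x+\zeta)+\langle\zeta',x\rangle+|x|^2/2$. Here $\zeta,\zeta'$ are uniform in centered cubes of negligible side, and we regard them as part of $\xi$. Replacing $F$ by $\mathbb EF_\xi$ changes $\pi$ negligibly. By Fact 2.3, we can sample $a=\nabla F_\xi(x)$ with negligible total variation error, because $\zeta'$ absorbs the numerical error.

Let $R(x)=R_0+|x|$ with $R_0=L\beta$ large, and set $b=a/R(x)$, so $|b|\le1$. The state $(x,v)$ moves by $\dot x=v$ between jumps. For fresh $\xi$ and standard normals $z,s'$, put $s=\langle b,v\rangle+\sqrt{1-|b|^2}\,z$. The jumps are
$$v\mapsto v-(s-s')b\qquad\text{at rate }R(x)(s-s')_+ .$$
A jump exchanges $s$ and $s'$. Under the Gaussian law $\gamma$, the rate of leaving $v$ minus the rate of entering $v$ is therefore $\mathbb E_\xi\langle a,v\rangle=\langle\nabla F,v\rangle$. Hence $\pi\otimes\gamma$ is invariant.

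A *round* draws $v\sim\gamma$ and runs the process for an exponential time of mean $4$. We start uniformly in $B(0,1/\beta)$. Since $F\ge(f+|x|^2-n)/2$, the initial density relative to $\pi$ is at most $e^{Ln}$, and invariance preserves this bound. So all laws below put negligible mass outside $\mathcal R=\{f+|x|^2\le Ln\}$.

### 3.2 Entropy decay

**Lemma 3.2.** *If the position has relative entropy $D$ with respect to $\pi$ before a round, it has relative entropy at most $\frac56D+V/\beta$ afterwards, up to a negligible term.*

*Proof.* Let $\rho=h\cdot(\pi\otimes\gamma)$ be the law after the round. Split its relative entropy as $D_x+D_v$, where $D_v$ is the conditional relative entropy of $v$ given $x$. With $\mathcal L$ the generator, $h$ solves $(h-h_0)/4=\mathcal L^*h$.

*Dissipation.* Multiply this equation by $\log h$ and integrate. We find that $(D-D_x-D_v)/4$ dominates the integral of $h\log(h/h')-h+h'$ against the stationary jump flux, where $h$ and $h'$ are evaluated before and after the jump.

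Given $(x,\xi)$, let $q$ be the density of $s$ under $\rho$ relative to $\gamma$. Write $q'=q(s')$ and
$$\mathcal E=\iint_{s>s'}(s-s')\big[q\log(q/q')-q+q'\big]\,d\gamma\,d\gamma .$$
By joint convexity of the integrand,
$$D_x+D_v\le D,\qquad\mathbb E\,\mathcal E\le D/(4R_0). \tag{3}$$

*The mean force.* Given $(x,\xi)$, the mean rate of change of $v$ is $-\kappa a$, where
$$\kappa=\int k\,q\,d\gamma\ge0,\qquad k(s)=\int(s-s')_+^2\,d\gamma(s').$$
Note that $\int k\,d\gamma=1$ and $0\le k'(s)\le2(1+s_+)$. We claim that
$$\theta(\kappa-1)\le C(\mathcal E+\theta^2)\qquad(|\theta|\le1). \tag{4}$$

For every function $t(s,s')$, the bracket in $\mathcal E$ is at least $qt-q'(e^t-1)$. Taking $t=-\mathbf 1\{s'<-1,\ 0\le s\le1\}$ gives $\int|s|\mathbf 1_{s<0}\,q\,d\gamma\le C(1+\mathcal E)$.

Next take $t=\theta\,(k(s)-k(s'))/(s-s')$. The term $(q-q')t$ integrates to $\theta\operatorname{Cov}_\gamma(q,k)=\theta(\kappa-1)$. In the remainder $q'(e^t-1-t)$, use $|t|\le2|\theta|(1+s_+)$ and integrate over $s$ first. Its integral is at most $C\theta^2(1+\mathcal E)$. This proves (4).

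*The transport test.* Let $T$ be the Brenier map from the position marginal of $\rho$ to $\pi$, with almost-everywhere derivative $A$. Apply the resolvent equation to the test function $\langle v,x-Tx\rangle$, whose initial mean is zero. The singular part of $\nabla T$ is nonnegative, so truncation, mollification and Fatou's lemma give
$$\mathbb E\,\kappa\langle a,x-Tx\rangle\le\mathbb E\,v^\top(I-A)v-\tfrac14\mathbb E\langle v,x-Tx\rangle. \tag{5}$$

Put $\delta=F_\xi(x)-F_\xi(Tx)$ and $\delta_0=\mathbb E_\xi\delta$. We use four facts.

- Convexity and $\kappa\ge0$ bound the left side of (5) below by $\mathbb E\kappa\delta$.
- The Monge–Ampère equation gives $\delta_0=\log h_x-\log\det A$, where $h_x$ is the relative density of the position.
- The entropy inequality gives $\mathbb E\,v^\top(I-A)v\le2D_v-\mathbb E\log\det A$, and also $\mathbb E|\mathbb E[v\mid x]|^2\le2D_v$.
- With $\Theta=\operatorname{tr}(A^{-1}-I+\log A)$, we have $\frac12\mathbb E|x-Tx|^2+\mathbb E\Theta\le D_x$ [Cor02].

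Substituting them into (5) yields
$$D_x\le2D_v+D/4+\mathbb E(1-\kappa)\delta. \tag{6}$$

*The error term.* We may assume $x,Tx\in\mathcal R$. Then $|\delta|\le L\beta$ and $\mathbb E_\xi(\delta-\delta_0)^2\le LV$. For $B\ge n$ we have
$$y\min\{B,|\log y|\}^2\le CB(y\log y-y+1),\qquad\min\{B,|\log\det A|\}^2\le CB\,\Theta .$$
The second inequality follows from $|\log\det A|\le C(\sqrt{n\Theta}+\Theta)$. Taking $B=L\beta$ gives $\mathbb E\delta^2\le L\beta D+LV$.

Apply (4) with $\theta=-\delta/(cR_0)$, where $c$ is a small constant and then $R_0/\beta$ is chosen large. By (3),
$$\mathbb E(1-\kappa)\delta\le CcD+C\,\mathbb E\delta^2/(cR_0)\le D/4+V/\beta .$$
Insert this and $D_v\le D-D_x$ into (6). ∎

### 3.3 Simulation

*Proof of Theorem 3.1.* By Lemma 3.2 and Pinsker's inequality, $L$ rounds suffice. The following bounds hold outside events of negligible probability. The total time is at most $L$. The density bound gives $|x|,|v|\le L\sqrt n$ throughout, and $|z|,|s'|\le L$ at every jump.

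A jump changes $|v|^2$ by at most $L_1^2-\langle b,v\rangle^2$, for some polylogarithmic $L_1$. Jumps with $\langle b,v\rangle\le L_1+1$ occur at rate at most $L\beta$. Every other jump lowers $|v|^2$ by at least $1$. So there are at most $L\beta$ jumps in total.

We find the jumps by thinning. Given $\xi$, the rate is within $L\beta$ of $\langle\nabla f(x+\zeta),v\rangle_+$. Begin each flight with a window length $\tau$ so small that this discrepancy is at most $1/(8\tau)$. Before each window, halve $\tau$ while $f(x+2\tau v)-f(x+\tau v)>1$. By convexity the rate in the window is at most $3/\tau$, so thinning uses $O(1)$ gradients per window on average.

A flight has at most $L$ halvings, because $f$ is Lipschitz. Four windows after a halving, convexity makes the rate at least $1/(4\tau)$. Thus a flight contains at most $L$ shortened windows, and the total number of windows is at most $L\beta$. ∎

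**Corollary 3.3.** *If $B(y,1/12)\subseteq K$, then $N(y,\sigma^2I)$ conditioned on $K$ can be sampled to total variation error $\eta$ with $\widetilde O(d\max\{1,\sigma\})$ queries.*

*Proof.* Take $y=0$ and sample from the density proportional to $\exp(-2d(g-1)_+-|x|^2/2\sigma^2)$. After rescaling, this is Theorem 3.1 with $\phi=0$. Integration along rays shows that
$$\text{the mass of }\{g>1+t\}\text{ is at most }e^{-dt}\text{ times the mass of }\{g\le1\}. \tag{7}$$
So we may reject points outside $K$. ∎

## 4 Fitting a Gaussian inside the body

In Sections 4 and 5 the dimension $d$ is large. We choose two polylogarithmic parameters, first $\Gamma$ and then $\lambda$. Factors $L$ may depend on $\Gamma$ but not on $\lambda$. Factors $L_0=\log^{O(1)}d$ depend on neither. An event is *likely* if it fails with probability $O(\log^{-3}d)$.

### 4.1 Setting up one iteration

Let $K$ be $X$-rounded, with $\sigma^2\le X\le d^C$, and put $\Delta=X/\sigma^2$. Let $\nu$ be $N(0,\sigma^2I)$ conditioned on $K$. Draw $M$ samples from $\nu$ and move the origin to half their average. The law $\nu$ remains fixed, while $g$ and $K^\circ$ now refer to the new origin. For the analysis, define
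$$b=m_\mu-m_\nu,\qquad S=\Sigma_\mu+\Sigma_\nu+bb^\top,\qquad W(u)=9-\langle u,b\rangle,$$
$$W_{\max}=\max_{K^\circ}W,\qquad\|v\|_*=\max_{u\in K^\circ}\langle u,v\rangle/W(u).$$

**Lemma 4.1.** *W.h.p., the following hold for all $u\in K^\circ$.*

1. *$\mathbb Eg(G)\le2$, $|u|\le6$, $\mathbb E_\mu|x|^2\le LX$, and $\operatorname{tr}S\le4X$.*
2. *$1+s_u(m_\mu)+s_u(m_\nu)\le W(u)\le9+s_u(m_\mu)$.*
3. *$\mathbb E\|S^{1/2}G\|_*\le L$ and $|u|_S\le LW(u)$.*
4. *$W_{\max}\le L\min\{\Delta,\sqrt{d\Delta}\}$ and $S\preceq C\Delta^2\Sigma_\nu$.*

*Proof.* Moving halfway to a point of $K$ at most doubles the gauge. The Gaussian weight only decreases the second moment about the old origin. These facts give 1. By (2), $s_u(m_\nu)\le4$, which gives 2.

By 2, the gauge $\|\cdot\|_*$ is bounded by both $g_{m_\mu}$ and $g_{m_\nu}$, and $\|\pm b\|_*\le1$. So (1) gives 3.

For 4, shrink $\mu$ by a factor $h\le1$ about the old origin to obtain $\mu_h$. Then
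$$\mathrm{KL}(\mu_h\|\nu)\le d\log(1/h)+h^2\Delta/2 .$$
Affine functions $\ell$ have exponential tails under $\nu$, so the entropy inequality gives
$$\mathbb E_{\mu_h}|\ell|\le C\big(1+\mathrm{KL}(\mu_h\|\nu)\big)\,\mathbb E_\nu|\ell| .$$
Take $\ell=s_u$, for which the left side is at least $h\,s_u(m_\mu)$, and $h=\min\{1,\sqrt{d/\Delta}\}$. This bounds $W_{\max}$. Then take $h=1$ and $\ell=\langle\theta,x-m_\nu\rangle$, and use the equivalence of first and second moments under $\mu$. ∎

The next lemma states what an iteration must produce.

**Lemma 4.2.** *Suppose that $\mathbb Eg(c+N(0,Q^{-1}))\le\tau$. One more sample from $\nu$ likely gives coordinates in which $K$ is $L_0(\tau^2\operatorname{tr}SQ+1)$-rounded.*

*Proof.* By Jensen's inequality, $c'=c/\tau\in K$. Draw $x'\sim\nu$, and set $o=(c'+x')/3$ and $v=x'-o$. Since $s_u(o)\ge(1+s_u(c'))/3$, we have $g_o(\xi)\le3+3g(c'+\xi)$ for all $\xi$. Also $g_o(v)\le1$ and $g_o(-v)\le2$.

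Hence $B=(\tau^{-2}Q^{-1}+vv^\top)/64$ satisfies $\mathbb Eg_o(N(0,B))\le1$. Moreover,
$$|x-o|^2_{B^{-1}}\le128(\tau^2|x-x'|_Q^2+1).$$
The mean of $|x-x'|_Q^2$ over $x\sim\mu$ and $x'\sim\nu$ is $\operatorname{tr}SQ$. Apply Markov's inequality, and use the coordinates $B^{-1/2}(x-o)$. ∎

### 4.2 The fitting run

Let $\Gamma^{-2}I\preceq Q\preceq d^CI$ and $2\le\tau\le L_0$. Call $(c,Q)$ a **$(k,\tau)$-fit** if there is a subspace $U$ of codimension at most $k$ such that $\mathbb Eg(c+\xi)\le\tau$, where $\xi$ is the centered Gaussian on $U$ with precision $Q|_U$. The algorithm never needs to know $U$. The pair $(0,\Gamma^{-2}I)$ is a $(d,2)$-fit.

For $k\ge1$, set
$$N=\lceil d^{7/4}\rceil,\qquad\omega=\frac{Ck\log d}{N},\qquad J=Ld^{-1/2},\qquad\alpha=\frac{N}{Cd\log d}.$$

**Algorithm 1 (Fitting run).** The input is a $(k,\tau)$-fit $(c,Q)$. For $t=0,\dots,N-1$, form
$$V_t=(C\log d)I+\sum_{s<t}u_su_s^\top,\qquad Q_t=Q+JV_t+\omega\sum_{s<t}\operatorname{sym}(u_sp_s^\top),$$
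$$B_t=I+Q_t^{-1},\qquad c_t=-\alpha V_t^{-1}\sum_{s<t}u_s,\qquad z_t=4c+c_t .$$
Draw $\xi_t\sim N(0,B_t)$, and put $p_t=B_t^{-1}\xi_t$ and $u_t=\nabla g(z_t+\xi_t)$. Use $B_t=I$ if $Q_t\succeq\Gamma^{-2}I/2$ fails. Repeat the whole run until the average of $g(z_t+\xi_t)$ is at most $15\tau$.

Write $\bar u_t$, $C_t$ and $H_t$ for the conditional means of $u_t$, $u_tu_t^\top$ and $u_tp_t^\top$ given the past. Let $\bar u$ and $\bar C$ be the averages of $\bar u_t$ and $C_t$ over $t$. Let $\bar V_t$ and $\bar Q_t$ be defined like $V_t$ and $Q_t$, with every summand replaced by its conditional mean. These two sequences increase in the semidefinite order.

**Lemma 4.3** (Tracking). *W.h.p., for all $t$,*
$$\tfrac34\bar V_t\preceq V_t\preceq\tfrac54\bar V_t,\qquad\tfrac12\bar Q_t\preceq Q_t\preceq\tfrac32\bar Q_t .$$
*This holds for any adapted choice of the $z_t$ and of the $B_t\succeq I$.*

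*Proof.* We use Lieb's inequality in the form $\mathbb E\operatorname{tr}e^{Y+E}\le\operatorname{tr}\exp(Y+\log\mathbb Ee^E)$, for fixed $Y$ and random $E$ [Tro11]. Applied to small multiples of $\pm u_tu_t^\top$, it gives the first assertion by the usual matrix Chernoff argument.

It remains to bound $\mathcal M_t=\omega\sum_{s<t}(\operatorname{sym}(u_sp_s^\top)-H_s)$. Let $\theta=C\log d$, and put
$$P_t=\Gamma^{-2}I+J\sum_{s<t}C_s\preceq\bar Q_t,\qquad Y_t=\theta P_t^{-1/2}\Big(\pm\mathcal M_t-\frac J8\sum_{s<t}C_s\Big)P_t^{-1/2}.$$
The matrix $P_{t+1}$ is determined before step $t$. Replacing $P_t$ by $P_{t+1}$ conjugates $Y_t$ by a contraction. This cannot increase its positive eigenvalues, so it raises $\operatorname{tr}e^{Y_t}$ by at most $d$.

Let $\widetilde C_t=P_{t+1}^{-1/2}C_tP_{t+1}^{-1/2}$. Since $\operatorname{Cov}(p_t)\preceq I$, we may truncate at $|p_t|\le2\sqrt d$. The normalized martingale increment $E$ then has norm at most $L\omega\sqrt d<1$, and
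$$\log\mathbb Ee^E\preceq C\,\mathbb EE^2\preceq L\omega^2\big(d\,\widetilde C_t+(\operatorname{tr}\widetilde C_t)I\big).$$
We have $\omega^2d\le Ld^{-1/2}$, so for $J$ large the drift $-\theta J\widetilde C_t/8$ cancels the first term. Also
$$J\sum_t\operatorname{tr}\widetilde C_t\le\log(\det P_N/\det P_0)\le Cd\log d,$$
so the scalar terms sum to at most $1$. Hence $\mathbb E\operatorname{tr}e^{Y_t}\le Cd(t+1)$. W.h.p. $Y_t\preceq(\theta/8)I$, and so $\pm\mathcal M_t\preceq P_t/4$. ∎

**Lemma 4.4.** *Likely, Algorithm 1 stops after $O(\log d)$ runs, and its last run has the following properties.*

1. *With $\bar z$ the average of the $z_t$, we have $\mathbb Eg(2\bar z+N(0,2\bar Q_N^{-1}))\le32\tau$.*
2. *For every $y\in K$,*
$$s_{\bar u}(y)\le L\big(1+d^{-5/4}|y|+d^{-3/4}g(-y)\big),\qquad|y|_{\bar C}^2\le1+(1+g(-y))\,s_{\bar u}(y).$$

*Proof.* Put $E_t=|\sum_{s<t}u_s|^2_{V_t^{-1}}$. Then
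$$E_{t+1}\le E_t-\tfrac2\alpha\langle u_t,c_t\rangle+|u_t|^2_{V_t^{-1}},$$
and the last terms sum to $O(d\log d)$. Since $E_N\ge0$, we obtain
$$\sum_t\langle u_t,c_t\rangle\le N/2. \tag{8}$$

*Proof of 2.* Because $g\ge0$, w.h.p. $\langle u_t,c_t\rangle\ge-g(4c+\xi_t)\ge-L$. Hence $E_N\le Ld$. Since $\bar V_{t+1}$ is predictable and increasing,
$$\mathbb E\Big|\sum_t(u_t-\bar u_t)\Big|^2_{\bar V_N^{-1}}\le\mathbb E\sum_t\operatorname{tr}(\bar V_{t+1}^{-1}C_t)\le Cd\log d .$$
Likely, therefore, every $y$ satisfies
$$N|\langle\bar u,y\rangle|\le L\sqrt d\,\big(|y|^2+N|y|_{\bar C}^2\big)^{1/2}.$$
For $y\in K$ we have $0\le s_u(y)\le1+g(-y)$, which gives the stated bound on $|y|_{\bar C}^2$. Substitute it and solve for $s_{\bar u}(y)$.

*Proof of 1.* Write $\bar Q_t^{-1}=D_t+R_t$, where $D_t=(\bar Q_t|_U)^{-1}$ is supported on $U$ and $R_t\succeq0$. By Lemma 4.3,
$$\tfrac23\bar Q_t^{-1}\preceq B_t\preceq I+2D_t+2R_t .$$
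Consider the summands of $\xi_t$ with covariances $I$ and $D_t/4$ in turn. They give $\operatorname{tr}H_t\le2$ and
$$\tfrac14\operatorname{tr}H_tD_t+\tfrac12\langle\bar u_t,c\rangle\le\mathbb Eg\big(c/2+N(0,D_t/4)\big)\le\tau/2 .$$
Thus the conditional mean $\Phi_t$ of $g(z_t+\xi_t)$ satisfies
$$\Phi_t=\langle\bar u_t,z_t\rangle+\operatorname{tr}H_tB_t\le\langle\bar u_t,c_t\rangle+2+4\tau+2\operatorname{tr}H_tR_t .$$

Let $\Psi(A)$ be minus the log-determinant of the compression of $A^{-1}$ to $U^\perp$. This function is increasing, and it varies by $O(k\log d)$ along the run. Since $\omega H_t\preceq\bar Q_t$ and $(I+A)^{-1}\preceq I-A/2$ for $0\preceq A\preceq I$, we have
$$\Psi(\bar Q_{t+1})-\Psi(\bar Q_t)\ge\tfrac\omega2\operatorname{tr}H_tR_t .$$
So the average of $\operatorname{tr}H_tR_t$ is at most $1$. With (8), the average of $\Phi_t$ has expectation at most $7\tau$.

By Gaussian concentration, this average is w.h.p. within $1$ of the observed average. Each run is therefore accepted with probability at least $1/3$, and the accepted run has average $\Phi_t$ at most $16\tau$. Now use $B_t\succeq\frac23\bar Q_N^{-1}$, convexity and homogeneity. ∎

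Since $W$ is affine and $g(-m_\mu)\le W_{\max}$, Lemmas 4.1 and 4.4 also give
$$W(\bar u)\le L\big(1+d^{-5/4}\sqrt X+d^{-3/4}W_{\max}\big),\qquad\operatorname{tr}S\bar C\le LW_{\max}W(\bar u). \tag{9}$$

## 5 Rounding with a hold-out run

Set $\sigma=\lambda d^{3/4}$. In Sections 5.1 and 5.2 we assume $1\le\Delta\le\sqrt d$, so that $\sqrt X\le\lambda d$.

### 5.1 The translation

Freeze the $z_t$ and $B_t$ from the fitting run. For $\epsilon=d^{-1/2}/L$, define the smooth convex function
$$\Upsilon(y)=\frac1{\epsilon N}\sum_t\mathbb E\,g\big(z_t+N(0,B_t)+\epsilon y\big).$$
Its gradients lie in $K^\circ$, and $\nabla\Upsilon(0)=\bar u$. Also define the gauge
$$\tilde g(x)=\max\{g(x),\ d^{-5/8}g(-x),\ d^{-5/4}|x|\}.$$
By (2) and Lemma 4.1, a point $x\sim\mu$ w.h.p. has $g(-x)\le LW_{\max}\le L\sqrt d$ and $|x|\le L\lambda d$. Hence $\tilde g(x)\le1$ w.h.p. By Lemma 4.4 and homogeneity, every $y$ satisfies
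$$\langle\bar u,y\rangle\ge-L\tilde g(y),\qquad|y|_{\bar C}^2\le Ld^{5/8}\tilde g(y)^2. \tag{10}$$

Draw a fresh $Z$ as in Lemma 2.2. By (2), w.h.p. $\tilde g(Z)\le L$. Let $\tilde\nu\propto\exp(-2d(\tilde g-1)_+-|x|^2/2\sigma^2)$. Given $Z$, draw $(x_1,\dots,x_M)$ from the density proportional to
$$e^{-\Delta\Upsilon(Z+\bar x)}\prod_i\tilde\nu(x_i),\qquad\bar x=\frac1M\sum_ix_i. \tag{11}$$
The translation is $y=Z+\bar x$.

**Lemma 5.1.** *The law (11) can be sampled to total variation error $Ld^{-1/16}$ with $\widetilde O(d^{7/4})$ queries. Under the exact law, w.h.p. $\tilde g(y)\le L$. Moreover, with $u=\nabla\Upsilon(y)$ and $\mathsf H=\nabla^2\Upsilon(y)$,*
$$\mathbb E\,W(u)\le L,\qquad\mathbb E\,\frac{\operatorname{tr}S\mathsf H}{W(u)}\le L\Delta .$$

*Proof.* *Sampling.* For uniform $t$ and $\xi\sim N(0,B_t)$, let
$$\phi_\xi=\tfrac\Delta\epsilon\big[g(z_t+\xi+\epsilon Z+\epsilon\bar x)-g(z_t+\xi+\epsilon Z)\big].$$
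With $u_0=\nabla g(z_t+\xi)$, convexity gives
$$\langle u_0,Z+\bar x\rangle-g(Z)\le\phi_\xi/\Delta\le g(\bar x).$$
Using (10), we obtain
$$|\phi_\xi|\le d^{9/8}\tilde g(\bar x),\qquad|\mathbb E\phi_\xi|\le L\sqrt d\,(1+\tilde g(\bar x)),\qquad\mathbb E\phi_\xi^2\le Ld^{13/8}(1+\tilde g(\bar x))^2 .$$
After rescaling by $\sigma$, Theorem 3.1 applies with $n=dM$, $\beta=12d\sigma\sqrt M$ and $V=Ld^{13/8}$. The middle bound and (7) show that w.h.p. $\tilde g(\bar x)\le2$.

*The first expectation.* Let $\tilde\mu$ be uniform on $\{\tilde g\le1\}$. By (7), $\mathrm{KL}(\tilde\mu\|\tilde\nu)\le L\Delta$. The law (11) minimizes
$$\mathrm{KL}(\cdot\,\|\tilde\nu^{\otimes M})+\Delta\,\mathbb E\Upsilon(Z+\bar x).$$
Move it along the optimal transport to $\tilde\mu^{\otimes M}$, and let $\bar x'$ be the average of the transported points. Relative entropy is convex along this path [McC97]. Minimality therefore gives $\Delta\,\mathbb E\langle u,\bar x-\bar x'\rangle\le ML\Delta$.

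By monotonicity of $\nabla\Upsilon$ and (10),
$$\langle u,\bar x\rangle\ge\langle\bar u,y\rangle-g(Z)\ge-L .$$
Thus $\mathbb E\,s_u(\bar x')\le L$. The law $\tilde\mu$ differs negligibly from $\mu$, so (2) gives $s_u(\bar x')\ge s_u(m_\mu)/2$ w.h.p. Hence $\mathbb EW(u)\le L$.

*The second expectation.* For a vector field $\psi$, apply Lemma 2.2 to $Z\mapsto\mathbb E[\psi(y)\mid Z]$. Differentiating (11) in $Z$ gives
$$\mathbb E\operatorname{div}\psi(y)=\mathbb E\langle\psi(y),\mathsf p\rangle+\Delta\,\mathbb E\langle\psi(y),u-\mathbb E[u\mid Z]\rangle .$$
If $|\psi|_{S^{-1}}\le L$, the last term is at most $L\Delta\,\mathbb E|u|_S\le L\Delta$. We use two such fields, and write $W=W(u)$.

First take $\psi=-b\log W$. Lemmas 2.2 and 4.1 give $\mathbb E|\langle b,\mathsf p\rangle|\le L\Delta$. Hence
$$\mathbb E\,[b^\top\mathsf Hb/W]\le L\Delta .$$
Next take $\psi=Su/W$. Then $\langle\psi,\mathsf p\rangle\le\|S\mathsf p\|_*$. This has mean at most $L\Delta$, because $S\Sigma_\nu^{-1}S\preceq C\Delta^2S$. Finally,
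$$\operatorname{div}\psi=\frac{\operatorname{tr}S\mathsf H}{W}+\frac{\langle Su,\mathsf Hb\rangle}{W^2}\ge\frac{\operatorname{tr}S\mathsf H}{2W}-L\,\frac{b^\top\mathsf Hb}{W},$$
since $|\langle Su,\mathsf Hb\rangle|\le|u|_S\,(\operatorname{tr}S\mathsf H\cdot b^\top\mathsf Hb)^{1/2}$ and $|u|_S\le LW$. Combining the two estimates completes the proof. ∎

### 5.2 The hold-out run

**Algorithm 2 (One stage).**

1. Run Algorithm 1 on the $(k,\tau)$-fit $(c,Q)$.
2. Draw the translation $y$.
3. Repeat the $N$ steps with fresh Gaussians, the same covariances $B_t$, and centers $z_t+\epsilon y$. Use primes for the quantities of this run.
4. Return $c^+=2\bar z$ and $Q^+=2(Q_N'+JV_N)$.

The Hessian estimates of the fitting run do not appear in $Q^+$.

**Proposition 5.2.** *Algorithm 2 uses $\widetilde O(d^{7/4})$ queries. Likely, its output is a $(\lfloor k^{4/3}d^{-1/3}/4\rfloor,\,32\tau)$-fit, and*
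$$\operatorname{tr}SQ^+\le9\operatorname{tr}SQ+Ld^{3/2}\Delta .$$

*Proof.* Lemma 4.3 applies to both runs, so
$$\bar Q_N'+J\bar V_N\preceq Q^+\preceq3(\bar Q_N'+J\bar V_N). \tag{12}$$

*The trace.* By Lemma 5.1 and Markov's inequality, likely $W(u)\le L$ and $\operatorname{tr}S\mathsf H\le L\Delta$. The Hessian terms in (12) contribute
$$\omega\sum_t\operatorname{tr}SH_t'=\frac{\omega N}{\epsilon}\operatorname{tr}S\mathsf H\le Ld^{3/2}\Delta .$$
By (9), $\operatorname{tr}S\bar C\le L\Delta$. Likewise $\operatorname{tr}S\bar C'\le LW_{\max}W(u)\le L\Delta$. These two terms have weight $JN\le Ld^{5/4}$. The identity terms in $J\bar V_N$ and $J\bar V_N'$ are each dominated by $Q$.

*The fit.* Put $E=\omega\sum_t(H_t-H_t')$. By (12), $Q^+\succeq\bar Q_N-E$. Let $\Pi$ project onto the eigenvectors of $\bar Q_N^{-1/2}E\bar Q_N^{-1/2}$ with eigenvalue above $1/2$, and let $j$ be its rank.

On the subspace $\bar Q_N^{-1/2}\ker\Pi$ we have $Q^+\succeq\bar Q_N/2$. By Lemma 4.4, $(c^+,Q^+)$ is therefore a $(j,32\tau)$-fit. It remains to bound $j$, and we may assume $j\ge1$.

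Let $A=\bar Q_N^{-1/2}\Pi\bar Q_N^{-1/2}$. Then $\operatorname{tr}EA\ge j/2$, and $A\preceq\frac32B_t$ for every $t$. For $|h|\le1/3$, define
$$\varphi(h)=\frac1N\sum_t\mathbb Eg\big(z_t+N(0,B_t+hA)\big),$$
and define $\tilde\varphi$ in the same way with centers $z_t+\epsilon y$. Then $\operatorname{tr}EA=2\omega N(\varphi'(0)-\tilde\varphi'(0))$.

Both functions have second derivative at most $L\sqrt j$ in absolute value. Indeed, the derivative of a summand is $\frac12\mathbb E\langle\nabla g,A(B_t+hA)^{-1}\xi\rangle$. This integrand and its $h$-derivative are bounded by gauges of Gaussians with covariance $O(\Gamma^2)I$, so they have $L^2$ norm at most $L$. The $h$-derivative of the Gaussian log-density has $L^2$ norm $O(\sqrt j)$, since $A$ has rank $j$.

Subadditivity gives $\tilde\varphi(-h)\le\varphi(-h)+L\epsilon$. Convexity and (10) give $\tilde\varphi(0)\ge\varphi(0)-L\epsilon$. Comparing backward difference quotients yields
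$$\varphi'(0)-\tilde\varphi'(0)\le L(\epsilon/h+h\sqrt j).$$
Take $h=\epsilon^{1/2}j^{-1/4}$. Then $j\le Lk\,\epsilon^{1/2}j^{1/4}$, that is, $j\le(Lk)^{4/3}\epsilon^{2/3}$. Our choice of $\epsilon$ makes this at most $k^{4/3}d^{-1/3}/4$. ∎

### 5.3 Proof of Theorem 1.2

Scale the given inner ball to radius $\sqrt d$. The body is then $d(R/r)^2$-rounded. We show how to halve $X$ whenever $X\ge\sigma^2$, starting from the setup of Section 4.1.

*Case $\Delta\le\sqrt d$.* Start from the fit $(0,\Gamma^{-2}I)$ and iterate Algorithm 2. The ratio $k/d$ decays doubly exponentially, so $k=0$ after $O(\log\log d)$ stages. The constants $9$ and $32$ accumulate to a factor $L_0$. We obtain a $(0,L_0)$-fit with
$$\operatorname{tr}SQ\le L_0X/\Gamma^2+Ld^{3/2}\Delta=L_0X/\Gamma^2+LX/\lambda^2 .$$

*Case $\Delta>\sqrt d$.* Run only Algorithm 1, on $(0,\Gamma^{-2}I)$. By Lemmas 4.3 and 4.4, $(2\bar z,Q_N)$ is a $(0,64)$-fit. Now $\sqrt X>\lambda d$, so Lemma 4.1 and (9) give
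$$W_{\max}\le\frac{L\sqrt X}{\lambda d^{1/4}},\qquad W(\bar u)\le\frac{L\sqrt X}{\lambda d}.$$
Since $\operatorname{Cov}(Sp_t)\preceq4XS$, we also have
$$\operatorname{tr}SH_t\le\mathbb E\big[W(u_t)\|Sp_t\|_*\big]\le L\sqrt X\,W(\bar u_t).$$
Consequently,
$$\operatorname{tr}SQ_N\le CX/\Gamma^2+L\big(d\sqrt X+d^{5/4}W_{\max}\big)W(\bar u)\le CX/\Gamma^2+LX/\lambda .$$

In both cases, choose $\Gamma$ and then $\lambda$ large enough. Lemma 4.2 then halves $X$. There are $O(\log d)$ iterations, each costing $\widetilde O(d^{7/4})$ queries, and the total failure probability is $o(1)$. This proves the first assertion.

*The second assertion.* Suppose now that $d\le X\le\widetilde O(d^{3/2})$. Use Section 4.1 with $\sigma^2=X$, so that $\Delta=1$ and $W_{\max}\le L$. Draw $Z$ as in Lemma 2.2, and divide it by a polylogarithmic factor to obtain $y$ with $g(y)\le1/4$ w.h.p. Put
$$F(y)=-\log\int_Ke^{-|x-y|^2/2\Gamma^2}dx .$$
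Let $\nu_y$ be the corresponding conditioned Gaussian, with covariance $\Sigma_y$. Then $\nabla^2F=\Gamma^{-2}(I-\Gamma^{-2}\Sigma_y)\succeq0$.

On $K/2$ we have $|F|\le Cd\log d$. By convexity, $\langle\nabla F(y),v\rangle\le Ld\,g(v)$ for $y\in K/4$. Lemmas 2.2 and 4.1 give
$$\mathbb E\operatorname{tr}S\nabla^2F(y)\le Ld\,\mathbb Eg(S\mathsf p)\le Ld .$$

Draw $\widetilde O(d)$ samples from $\nu_y$, at total cost $\widetilde O(d^2)$. W.h.p., their empirical covariance $\widehat\Sigma$ is within a factor $2$ of $\Sigma_y$ [ALPT10], and their average $\widehat m$ satisfies $2\widehat m-m_{\nu_y}\in K$ by (2). Set $Q=(I+\widehat\Sigma)^{-1}$. By (1), a polylogarithmic multiple $c$ of $\widehat m$ satisfies $\mathbb Eg(c+N(0,Q^{-1}))\le L_0$. Comparing eigenvalues,
$$Q\preceq2(I+\Sigma_y)^{-1}\preceq4\Gamma^{-2}I+4\Gamma^2\nabla^2F(y).$$
So likely $\operatorname{tr}SQ\le16X/\Gamma^2+Ld$. Lemma 4.2 halves $X$ until $X\le Ld$. ∎

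## 6 Quantum volume estimation

**Theorem 6.1** (Main theorem). *Let $K\subset\mathbb R^d$ be a convex body given by a quantum membership oracle. Suppose we are given $x_0,r,R$ with $B(x_0,r)\subseteq K\subseteq B(x_0,R)$ and $R/r\le\mathrm{poly}(d)$. For every $0<\varepsilon<1/2$, a quantum algorithm outputs $\widehat V$ with $|\widehat V/\operatorname{vol}K-1|\le\varepsilon$ with probability at least $2/3$. On every execution it makes at most*
$$\min\Big\{\frac{d^{7/4}}{\varepsilon},\ d^2+\frac{d^{3/2}}{\varepsilon}\Big\}\log^{O(1)}\frac d\varepsilon$$
*queries.*

### 6.1 The volume of a rounded body

We use Montanaro's theorem [Mon15]: if the output of a quantum algorithm has variance at most $v$, its mean can be estimated to error $\varepsilon\le\sqrt v$ with $\widetilde O(\sqrt v/\varepsilon)$ uses of the algorithm and its inverse.

**Proposition 6.2.** *If $K$ is $X$-rounded with $d\le X\le\mathrm{poly}(d)$, its volume can be estimated to relative error $\varepsilon$, with probability $9/10$, using $\widetilde O(d\sqrt X/\varepsilon)$ queries.*

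*Proof.* Let $\mathcal Z(\sigma)=\int_Ke^{-|x|^2/2\sigma^2}dx$, and let $a(\sigma)$ be the mean of $|x|^2$ under the normalized density. Then $a(\sigma)\le\min\{d\sigma^2,X\}$. The Brascamp–Lieb inequality gives $\operatorname{Var}|x|^2\le4\sigma^2a(\sigma)$. Therefore
$$\frac{d\log\mathcal Z}{d\log\sigma}=\frac{a}{\sigma^2},\qquad0\le\frac{da}{d\log\sigma}\le4a. \tag{13}$$

*Endpoints.* Put $\sigma_0=1/(C\log(1/\varepsilon))$ and $\sigma_1=C\sqrt X\log(1/\varepsilon)$. By Gaussian concentration, $\mathcal Z(\sigma_0)$ equals $(2\pi\sigma_0^2)^{d/2}$ up to relative error $\varepsilon/10$. By Borell's lemma, $B(0,\sigma_1)$ contains all but an $\varepsilon/10$ fraction of $K$.

The ratio $\operatorname{vol}(K\cap B(0,\sigma_1))/\mathcal Z(\sigma_1)$ has constant order. It is the mean of the bounded variable $e^{|x|^2/2\sigma_1^2}\mathbf 1_{|x|\le\sigma_1}$ under the conditioned Gaussian. We estimate it with $\widetilde O(1/\varepsilon)$ coherent uses of Corollary 3.3.

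*The integral.* It remains to integrate the first identity in (13) from $\sigma_0$ to $\sigma_1$. Split this range into $O(\log(d/\varepsilon))$ dyadic blocks. For the block beginning at $\sigma_*$, put $v=\max\{1,\min\{d,X/\sigma_*^2\}\}$.

Divide the block into $\lceil\sqrt v\rceil$ intervals of equal logarithmic length. Draw one sample at the left endpoint of each interval, and let $P(\sigma)$ be its squared norm for $\sigma$ in that interval. Now draw $\log\sigma$ uniformly from the block, and draw $x$ at width $\sigma$. By (13) and the variance bound,
$$\frac{|x|^2-P(\sigma)}{\sigma^2}$$
has second moment $O(v)$, averaged over the choice of $P$. By Markov's inequality, with probability $99/100$ its conditional second moment is $\widetilde O(v)$ in every block.

The integral of $P(\sigma)/\sigma^2$ is known. So $\widetilde O(\sqrt v/\varepsilon)$ coherent samples estimate the block's integral to error $\varepsilon/(C\log(d/\varepsilon))$. Run the sampler with error $(\varepsilon/d)^C$, which makes its bias negligible. Each sample costs $\widetilde O(d\max\{1,\sigma_*\})$ queries, and $\sqrt v\max\{1,\sigma_*\}=\widetilde O(\sqrt X)$. Summing over the blocks proves the claim. ∎

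### 6.2 Proof of the main theorem

For bounded $d$, rescale and apply Proposition 6.2 directly. Otherwise apply Theorem 1.2 and then Proposition 6.2, correcting for the known determinant of the coordinate change.

The first rounding gives $X=\widetilde O(d^{3/2})$ and total cost $\widetilde O(d^{7/4}/\varepsilon)$. The second gives $X=\widetilde O(d)$ and total cost $\widetilde O(d^2+d^{3/2}/\varepsilon)$. Use whichever is cheaper. The success probability is at least $4/5$. ∎
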